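\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[inline,shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\hA}{\mathcal{A}}
\newcommand{\hB}{\mathcal{B}}
\newcommand{\hE}{\mathcal{E}}
\newcommand{\hG}{\mathcal{G}}
\newcommand{\hL}{\mathcal{L}}
\newcommand{\hM}{\mathcal{M}}
\newcommand{\hO}{\mathcal{O}}
\newcommand{\hS}{\mathcal{S}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
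\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vtheta}{{\boldsymbol\theta}}
\newcommand{\vdelta}{{\boldsymbol\delta}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Removing the Error Floor of Sharpness-Aware Minimization by Choosing the Perturbation Radius per Mini-Batch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Choosing the Perturbation Radius per Mini-Batch}
\institute{}
\maketitle

\begin{abstract}
Sharpness-aware minimization (SAM) evaluates each mini-batch gradient at a perturbed model. On nonconvex losses, a fixed perturbation radius leaves an error floor, and existing proofs of convergence, including the one for the radius-learning method LETS, let the radius vanish. We show that the floor can be removed without shrinking the radius, if the radius is chosen after the mini-batch is seen. Our rule, Batchwise RAdius ChoicE (BRACE), picks between $(1-\omega)r_t$ and $(1+\omega)r_t$, where $r_t$ is proposed by LETS or any other method. Under a nondegeneracy condition, the mean squared gradient norm is $\hO(T^{-1/2})$ with radii bounded away from zero at every step. We find the critical width $\omega$ at each stationary point, and show that a radius fixed before the mini-batch must in general be $\hO(T^{-1/4})$ on average to give this rate. With zero as a third candidate, BRACE attains the rate for arbitrarily large $r_t$, under smoothness and bounded variance alone. Finally, a variant guided by validation gradients has mean gradient norm $\hO(T^{-1/3})$, on a class where radii of order $T^{-1/4}$ give only $\Omega(T^{-1/4})$.

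\keywords{Sharpness-Aware Minimization \and Nonconvex Optimization \and Hyperparameter Optimization}
\end{abstract}

\section{Introduction}

Overparameterized networks have many minima of the training loss, and the flatter ones often generalize better~\cite{keskar}. Sharpness-aware minimization (SAM)~\cite{foret} looks for such minima. It moves the model a distance $\rho$ along the mini-batch gradient, and updates the original model with the gradient found there. Since performance depends strongly on $\rho$, Wang et al.~\cite{lets} proposed LETS, which learns a radius $\rho_t$ during training.

Their convergence theorem~\cite[Theorem 4]{lets} bounds the smallest expected squared gradient norm over $T$ steps by $\hO(1/\sqrt T)$. It assumes smoothness, bounded variance, bounded gradients, and $\rho_t\le\kappa/\sqrt T$. The last condition leaves little room for learning, yet it cannot simply be dropped. Si and Yun~\cite{siyun} proved that a constant radius can leave a floor of order $\rho^2$, so the largest constant radius compatible with this rate has order $T^{-1/4}$.

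We show that this barrier depends on \emph{when} the radius is chosen. It persists for rules that fix the radius before drawing the mini-batch, as LETS does. Our \underline{B}atchwise \underline{RA}dius \underline{C}hoic\underline{E} (BRACE) method looks at the mini-batch first, and then slightly increases or decreases the proposed radius so that the biases of successive steps cancel. The model update remains an ordinary SAM step.

The paper makes three contributions.
\begin{enumerate*}[(i), itemjoin=\quad]
\item We prove a bound for arbitrary radii without bounded gradients (Theorem~\ref{thm:any}). From it we obtain the $\hO(1/\sqrt T)$ rate for BRACE with no condition on the proposed radii and, on nondegenerate losses, with radii that never approach zero (Theorem~\ref{thm:main}).
\item We determine how much the radius must be allowed to vary (Theorem~\ref{thm:width}). For large mini-batches, an arbitrarily small relative variation suffices (Proposition~\ref{prop:batch}).
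\item We show that nonvanishing radii can give a strictly faster rate than vanishing ones (Theorem~\ref{thm:fast}).
\end{enumerate*}

\textbf{Notations.}
The training loss is $\hL(\vtheta)=\frac1N\sum_{i=1}^N\ell_i(\vtheta)$, with continuously differentiable $\ell_i:\bR^d\to\bR$, and $\Delta=\hL(\vtheta_0)-\inf\hL$. A mini-batch $\hB$ consists of $b$ independent uniform indices, and $\hL(\hB;\vtheta)$ is its average loss. Norms are Euclidean or operator norms. We write $\vu(\hB;\vtheta)=\nabla\hL(\hB;\vtheta)/\|\nabla\hL(\hB;\vtheta)\|$, with $\mathbf 0/0=\mathbf 0$. Each mini-batch $\hB_t$ is independent of everything computed before it, and $\bE_t$ is the expectation given that history. A sum $\sum_t$ runs over $t=0,\dots,T-1$.

\section{Related Work}

\textbf{Convergence of SAM.}
Andriushchenko and Flammarion~\cite{af} obtain the $\hO(1/\sqrt T)$ rate for unnormalized SAM with a multiplier of order $T^{-1/4}$. Analyses of normalized SAM use radii that decrease with time, with the horizon, or with the target accuracy~\cite{mi,vasso,khanh,ol25}. Several of them already avoid bounded gradients, and \cite{ol25} also relaxes bounded variance. The closest work is that of Si and Yun~\cite{siyun}. For a constant radius they prove an $\hO(1/\sqrt T+\rho^2)$ bound, assuming bounded gradients when both steps share a mini-batch, and show that the second term is needed.

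\textbf{Adaptive Perturbation Radius.}
LETS~\cite{lets} updates the radius by an approximate hypergradient of the squared generalization gap. Rossi et al.~\cite{rossi} adapt it within a fixed interval, but their analysis assumes that it decays. For exact gradients, Adly and Le~\cite{adly} and Oikonomou and Loizou~\cite{ol26} remove the floor by making the perturbation proportional to the gradient near stationary points, so the radius again tends to zero. We know of no earlier guarantee of exact stationarity on nonconvex losses for mini-batch SAM with radii bounded away from zero.

\textbf{Balancing and Gradient Tracking.}
Our tools come from other areas. Choosing actions greedily to keep an average vector small is Blackwell's approachability strategy~\cite{blackwell}, and adding a cost to that choice is the drift-plus-penalty method~\cite{neely}. Vector balancing has been used to order the data in stochastic gradient descent (SGD)~\cite{grab}. The shifted iterate in our first proof is borrowed from analyses of error feedback~\cite{ef}. The faster variant uses the STORM estimator~\cite{storm}, and its descent argument follows that for normalized SGD~\cite{nsgd}. Here the estimator only selects a radius.

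\section{The BRACE Method}

Section~\ref{sec:problem} isolates the quantity responsible for the floor, and Section~\ref{sec:sam} gives a rule that controls it. Section~\ref{sec:val} describes a second rule based on the validation loss.

\subsection{Problem Formulation}\label{sec:problem}

Let $\vg_t=\nabla\hL(\hB_t;\vtheta_t)$, and define the \emph{correction} at radius $\rho$ by
\[
\vdelta_t(\rho)=\nabla\hL\big(\hB_t;\vtheta_t+\rho\,\vu(\hB_t;\vtheta_t)\big)-\vg_t .
\]
SAM and LETS-SAM both update the model by
\begin{equation}\label{eq:update}
\vtheta_{t+1}=\vtheta_t-\eta\,\hat\vg_t,\qquad \hat\vg_t=\vg_t+\vdelta_t(\rho_t).
\end{equation}
We allow $\rho_t\ge0$ to depend on the history and on $\hB_t$. For a weight $a\in(0,1]$, consider the moving average
\begin{equation}\label{eq:average}
\vs_0=\mathbf 0,\qquad \vs_{t+1}=(1-a)\vs_t+a\,\vdelta_t(\rho_t).
\end{equation}
Theorem~\ref{thm:any} shows that convergence only requires $\vs_t$ to be small. The individual corrections may be large.

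Suppose that a \emph{nominal radius} $r_t>0$ is supplied before $\hB_t$ is drawn. It may be a constant, or the output of the upper-level step of LETS. Given a width $\omega\in[0,1)$, we want to keep $\vs_t$ small while using the radii
\[
\rho_t^-=(1-\omega)r_t,\qquad \rho_t^+=(1+\omega)r_t .
\]

\subsection{Choosing the Perturbation Radius for SAM}\label{sec:sam}

BRACE-SAM takes the radius that makes the next average shortest. It may also skip the perturbation, at a penalty $\lambda\in(0,\infty]$:
\begin{equation}\label{eq:rule}
\rho_t\in\argmin_{\rho\in\{0,\rho_t^-,\rho_t^+\}}\ \|(1-a)\vs_t+a\,\vdelta_t(\rho)\|^2+a\lambda\ind\{\rho=0\}.
\end{equation}
The value $\lambda=\infty$ means that zero is not a candidate. The rule stores one extra vector and needs one more gradient per step than SAM.

\subsection{BRACE-VAL}\label{sec:val}

One upper-level objective considered in~\cite{lets} is the validation loss, with validation mini-batches drawn from the training set. To first order in $\eta$, minimizing this loss at $\vtheta_{t+1}$ amounts to maximizing $\nabla\hL(\vtheta_t)^\top\vdelta_t(\rho)$. BRACE-VAL does so with an estimate $\vv_t$ of the gradient:
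\begin{align}
\rho_t&\in\argmax_{\rho\in\{\rho_t^-,\rho_t^+\}}\ \vv_t^\top\vdelta_t(\rho),\label{eq:val}\\
\vv_{t+1}&=\nabla\hL(\hB_t^{vl};\vtheta_{t+1})+(1-a)\big(\vv_t-\nabla\hL(\hB_t^{vl};\vtheta_t)\big).\label{eq:storm}
\end{align}
Here $\hB_t^{vl}$ is a fresh mini-batch from the training set, and $\vv_0$ averages $\lceil T^{1/3}\rceil$ independent mini-batch gradients at $\vtheta_0$. This variant uses five gradients per step. Algorithm~\ref{alg} lists both methods.

\begin{algorithm}[t]
\caption{\underline{B}atchwise \underline{RA}dius \underline{C}hoic\underline{E} (BRACE-SAM and BRACE-VAL).}\label{alg}
\begin{algorithmic}[1]
\Require $\vtheta_0$, step size $\eta$, weight $a$, width $\omega$, horizon $T$; $\lambda$ and $\vs_0=\mathbf 0$ for BRACE-SAM; $\vv_0$ for BRACE-VAL;
\For{$t=0,\dots,T-1$}
\State obtain a nominal radius $r_t$, for example from LETS;
\State draw $\hB_t$ and compute $\vg_t$, $\vdelta_t(\rho_t^-)$ and $\vdelta_t(\rho_t^+)$;
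\State if BRACE-SAM: choose $\rho_t$ by \eqref{eq:rule} and compute $\vs_{t+1}$ by \eqref{eq:average};
\State if BRACE-VAL: choose $\rho_t$ by \eqref{eq:val};
\State compute $\vtheta_{t+1}$ by \eqref{eq:update};
\State if BRACE-VAL: draw $\hB_t^{vl}$ and compute $\vv_{t+1}$ by \eqref{eq:storm};
\EndFor
\State \Return an iterate chosen uniformly from $\vtheta_0,\dots,\vtheta_{T-1}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis of Convergence}

The first two assumptions below are those of~\cite{lets} and hold throughout. The third is used only where stated. Gradients are never assumed bounded. All proofs are in Appendix~\ref{app}.

\begin{assumption}[Smoothness]\label{ass:smooth}
$\hL$ is bounded below and $\nabla\hL$ is $\gamma$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded variance]\label{ass:var}
$\bE_i\|\nabla\ell_i(\vtheta)-\nabla\hL(\vtheta)\|^2\le\sigma^2$ for all $\vtheta$.
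\end{assumption}
\begin{assumption}[Smooth samples]\label{ass:sample}
Each $\nabla\ell_i$ is $\Gamma$-Lipschitz and each $\nabla^2\ell_i$ is $M$-Lipschitz, where $\Gamma,M>0$.
\end{assumption}

We use the quantities
\begin{align*}
\hG_T&=\frac1T\sum_t\bE\|\nabla\hL(\vtheta_t)\|^2, &
\hA_T&=\frac1T\sum_t\bE\|\nabla\hL(\vtheta_t)\|,\\
\hS_T&=\frac1T\sum_t\bE\|\vs_{t+1}\|^2, &
\hE&=\frac{4\Delta}{\eta T}+\frac{2\gamma\eta\sigma^2}{b}.
\end{align*}
Both $\hA_T^2$ and $\min_{t<T}\bE\|\nabla\hL(\vtheta_t)\|^2$, the criterion of~\cite{lets}, are at most $\hG_T$. Up to a constant factor, $\hE$ is the usual bound for SGD~\cite{ghadimi}. At the step size $\eta=1/(\gamma\sqrt T)$ of~\cite{lets}, it equals $(4\gamma\Delta+2\sigma^2/b)/\sqrt T$.

\subsection{Arbitrary Radii}

The theorem in~\cite{lets} assumes smoothness of $\hL$ only, but its proof applies smoothness to mini-batch losses. Some such additional assumption is necessary.

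\begin{proposition}\label{prop:counter}
For every $\rho\in(0,\frac14]$ there is a problem with $d=b=\gamma=1$, $\sigma=2$, $|\hL'|\le1$, $\ell_i\ge0$ and $\hL(\theta_0)=2$, on which LETS-SAM started at radius $\rho$ has $\rho_t=\rho$ and $|\hL'(\theta_t)|=1$ for all $t$.
\end{proposition}

Taking $\rho=\kappa/\sqrt T$ contradicts the literal statement of that theorem for large $T$. The following bound needs no additional assumption.

\begin{theorem}\label{thm:any}
Let $0<\eta\le1/\gamma$ and $a=\gamma\eta$. For any radii, the update \eqref{eq:update} satisfies
\[
\hG_T\le\hE+10\,\hS_T .
\]
\end{theorem}

If each $\nabla\ell_i$ is $\Gamma$-Lipschitz, convexity gives $\|\vs_{t+1}\|^2\le(1-a)\|\vs_t\|^2+a\Gamma^2\rho_t^2$, so $\hS_T\le\frac{\Gamma^2}{T}\sum_t\bE\rho_t^2$. Thus Theorem~\ref{thm:any} contains the intended result of~\cite{lets} up to constants, for unmodified LETS-SAM, with $\kappa T^{-1/4}$ in place of $\kappa T^{-1/2}$ and without bounded gradients. It also gives the $\hO(1/\sqrt T+\rho^2)$ rate of~\cite{siyun}. To go further, we use cancellation inside $\vs_t$.

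\subsection{Nonvanishing Radii}

Under Assumption~\ref{ass:sample}, the correction is $\rho\,\vh+\hO(\rho^2)$, where
\[
\vh(\hB;\vtheta)=\nabla^2\hL(\hB;\vtheta)\,\vu(\hB;\vtheta).
\]
For a unit vector $\vq$, define the margin
\[
\hM_\omega(\vtheta,\vq)=\omega\,\bE_\hB|\vq^\top\vh(\hB;\vtheta)|-\bE_\hB\,\vq^\top\vh(\hB;\vtheta).
\]
The second expectation is the bias of SAM along $\vq$, per unit radius. The first term is how far a choice between the two radii can shift it.

\begin{definition}
Let $G>0$ and $0<m\le\Gamma$. The problem is \emph{$(\omega,G,m)$-balanced} if $\hM_\omega(\vtheta,\vq)\ge m$ for all unit $\vq$ whenever $\|\nabla\hL(\vtheta)\|\le G$. It is \emph{weakly} $(\omega,G,m)$-balanced if this holds for the single direction $\vq=-\nabla\hL(\vtheta)/\|\nabla\hL(\vtheta)\|$ whenever $0<\|\nabla\hL(\vtheta)\|\le G$. In both cases we set
\[
R=\min\Big\{\frac{m}{4M},\frac{G}{10\Gamma}\Big\},\qquad D=2\Gamma R .
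\]
\end{definition}

The radius $R$ depends on neither $T$ nor $\eta$. Our main result is the following.

\begin{theorem}\label{thm:main}
Run BRACE-SAM with $0<\eta\le1/\gamma$ and $a=\gamma\eta$.
\begin{enumerate}[(a)]
\item For arbitrary nominal radii, $\hG_T\le\hE+10\lambda$.
\item Suppose that Assumption~\ref{ass:sample} holds, the problem is $(\omega,G,m)$-balanced, and $r_t\le R$. Then, for every $\lambda\in(0,\infty]$,
\[
\hG_T\le3\hE+27\gamma\eta D^2,\qquad
\frac1T\sum_t\bP(\rho_t=0)\le\frac{\hE/16+\gamma\eta D^2}{\lambda}.
\]
\end{enumerate}
\end{theorem}

With $\eta=1/(\gamma\sqrt T)$ and $\lambda=\infty$, part (b) gives
\[
\min_{t<T}\bE\|\nabla\hL(\vtheta_t)\|^2\le\frac{12\gamma\Delta+6\sigma^2/b+27D^2}{\sqrt T},
\quad\text{with }\rho_t\ge(1-\omega)r_t\text{ for all }t.
\]
Hence the learned radius may range over a fixed interval $[r,R]$, and there is no floor. With $\lambda=\hE$, part (a) matches the SGD bound up to an absolute constant, even on the problems of Proposition~\ref{prop:counter}. Theorem~\ref{thm:any} and part (a) use no property of the perturbation direction, so they also cover the ASAM perturbation~\cite{asam} used in LETS-ASAM.

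The next proposition shows that nondegenerate problems are balanced at any positive width once the mini-batch is large enough.

\begin{proposition}\label{prop:batch}
Let Assumption~\ref{ass:sample} hold, let $\omega\in(0,1)$, and let $\sigma,\mu,\chi>0$. There are $b_0,c_0>0$, depending only on $\omega$, $\mu/\Gamma$ and $\chi$, with the following property. If $b\ge b_0$, $\|\nabla\hL(\vtheta)\|\le c_0\sigma/\sqrt b$, $\|\vq\|=1$, and
\[
\operatorname{Var}_i\big(\vq^\top\nabla^2\hL(\vtheta)\nabla\ell_i(\vtheta)\big)\ge\mu^2\sigma^2,\qquad
\bE_i\|\nabla\ell_i(\vtheta)-\nabla\hL(\vtheta)\|^3\le\chi\sigma^3,
\]
then $\hM_\omega(\vtheta,\vq)\ge\omega\mu^2/(16\Gamma)$.
\end{proposition}

The third-moment bound always holds with some $\chi\le\sqrt N$. The variance condition holds for all $\vq$ if, wherever the gradient is small, the Hessian and the gradient covariance have singular values bounded away from zero. Saddles and multiple minima are allowed. Requiring all directions forces $\mu\le\Gamma/\sqrt d$, so $b_0$ then depends on $d$. Weak balance involves only one direction and permits both matrices to be singular.

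\subsection{The Critical Width}

For any batch size, the width that is needed can be read off at the stationary points.

\begin{theorem}\label{thm:width}
Let Assumption~\ref{ass:sample} hold. Suppose that $\hL$ has finitely many stationary points $\vtheta^{(j)}$ and that $\liminf_{\|\vtheta\|\to\infty}\|\nabla\hL(\vtheta)\|>0$. Suppose also that at each $\vtheta^{(j)}$ no mini-batch gradient vanishes and the vectors $\vh(\hB;\vtheta^{(j)})$ span $\bR^d$. Define
\[
\omega_j=\max_{\|\vq\|=1}\frac{\bE_\hB\,\vq^\top\vh(\hB;\vtheta^{(j)})}{\bE_\hB|\vq^\top\vh(\hB;\vtheta^{(j)})|}\in[0,1].
\]
\begin{enumerate}[(a)]
\item If $\omega>\max_j\omega_j$, the problem is $(\omega,G,m)$-balanced for some $G$ and $m$.
\item Let $U$ be an open set, possibly empty, that contains every $\vtheta^{(j)}$ with $\omega_j\le\omega$. There are $R_1,C>0$ such that, for all $T$, $\eta$ and $\vtheta_0$, all nominal radii $r_t\le R_1$, and every rule with $\rho_t\in[\rho_t^-,\rho_t^+]$,
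\[
\frac1T\sum_t\bE\big[r_t\ind\{\vtheta_t\notin U\}\big]\le C\Big(\hA_T+\eta+\frac1{\eta T}\Big).
\]
\end{enumerate}
\end{theorem}

Take $\eta=1/(\gamma\sqrt T)$. If $\omega<\min_j\omega_j$, part (b) applies with $U=\emptyset$. For nominal radii in $[r,R_1]$, every rule then has a floor: $\liminf_T\hG_T\ge(r/C)^2$. If $\omega>\max_j\omega_j$, BRACE-SAM has none for nominal radii up to $R$. The threshold is therefore exact when there is one stationary point. For example, let $\ell_\pm(\theta)=\frac12\theta^2\pm(\theta-c\cos\theta)$ with $0<c<1$ and $b=1$. At $\theta=0$ the two values of $h$ are $c\pm1$, so the critical width is $c$.

The case $\omega=0$ covers every rule that fixes a radius $\rho_t\le R_1$ before drawing $\hB_t$. If $\bE_\hB\vh\ne\mathbf 0$ at each stationary point, such a rule attains $\hG_T=\hO(T^{-1/2})$ only if $\frac1T\sum_t\bE\rho_t=\hO(T^{-1/4})$. Thus Theorem~\ref{thm:main}(b) could not be obtained merely by changing the upper-level objective of LETS.

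\subsection{A Faster Rate}

The bounds above give $\hA_T=\hO(T^{-1/4})$. A radius that stays away from zero can be used to improve this exponent.

\begin{theorem}\label{thm:fast}
\begin{enumerate}[(a)]
\item Suppose that Assumption~\ref{ass:sample} holds, the problem is weakly $(\omega,G,m)$-balanced, and $0<r\le r_t\le R$. BRACE-VAL with $a=T^{-2/3}$ and $\eta=a/(4\Gamma)$ satisfies
\[
\hA_T\le\frac{8\Gamma\Delta+6(\sigma^2/b+D^2)}{m\,r\,T^{1/3}} .
\]
\item Let $\omega\in(0,1)$, $\kappa\ge0$, $T\ge(20+20\kappa)^4$ and $\eta>0$. There is an $(\omega,\frac12,\frac\omega2)$-balanced problem with $d=b=\gamma=1$, $\Gamma=M=2$, $\sigma=3$ and $\Delta\le1$, on which the update \eqref{eq:update} with any radii $\rho_t\le\kappa T^{-1/4}$ has
\[
\hA_T\ge\frac{1}{1000(1+\kappa)\,T^{1/4}} .
\]
\end{enumerate}
\end{theorem}

The problem constants in (b) do not depend on $T$ or $\eta$, so (a) holds uniformly over these problems. On this class, BRACE-VAL is faster than SGD and than LETS-SAM with $\rho_t\le\kappa/\sqrt T$, whatever constant step size they use.

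\section{Conclusion}

Choosing between two nearby radii for each mini-batch removes the error floor of SAM on balanced problems. The required width has an explicit threshold, and a fallback to radius zero preserves the SGD rate on every smooth problem with bounded variance. Like the theorem they improve, our results concern stationarity of the training loss. We have not studied the effect of BRACE on flatness or test accuracy, and the radius $R$, although independent of $T$, may be small.

\appendix
\section{Proofs}\label{app}

Write $\nabla_t=\nabla\hL(\vtheta_t)$. Then $\bE_t\vg_t=\nabla_t$ and $\bE_t\|\vg_t-\nabla_t\|^2\le\sigma^2/b$. Under Assumption~\ref{ass:sample}, $\vdelta_t(\cdot)$ is $\Gamma$-Lipschitz, and for $0\le\rho\le2r_t$,
\begin{equation}\label{eq:taylor}
\|\vdelta_t(\rho)\|\le2\Gamma r_t,\qquad
\|\vdelta_t(\rho)-\rho\,\vh(\hB_t;\vtheta_t)\|\le\tfrac12M\rho^2\le2Mr_t^2 .
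\end{equation}

\subsection{Proof of Proposition~\ref{prop:counter}}

Choose a smooth function $\psi$ with $\psi(0)=0$, whose derivative is supported in $[-2\rho,2\rho]$ and satisfies $|\psi'|\le2$, $\psi'(0)=2$ and $\psi'(\pm\rho)=\mp\cos\rho$. Then $|\psi|\le4\rho\le1$. Let $\ell_\pm(\theta)=2+\sin\theta\pm\psi(\theta)$ and $\theta_0=0$. The stated constants are immediate.

We have $\ell_+'(0)=3$ and $\ell_-'(0)=-1$, so the two perturbed gradients are $\ell_+'(\rho)=0$ and $\ell_-'(-\rho)=0$. Hence the model does not move. The radius step in~\cite[Algorithm 1]{lets} is a multiple of the squared perturbed gradient, so the radius does not move either. Finally, $\hL'(0)=1$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

We may assume $\hS_T<\infty$. Then the corrections, and by induction the iterates, are square integrable. Let $\vz_t=\vtheta_t+\vs_t/\gamma$.

\underline{\textbf{Claim 1}}: $\vz_{t+1}=\vz_t-\eta(\vg_t+\vs_t)$.

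Since $a=\gamma\eta$, \eqref{eq:average} gives $(\vs_{t+1}-\vs_t)/\gamma=\eta(\vdelta_t(\rho_t)-\vs_t)$. Add this to \eqref{eq:update}.

\underline{\textbf{Claim 2}}: $\bE_t\hL(\vz_{t+1})\le\hL(\vz_t)-\frac\eta4\|\nabla_t\|^2+\frac{5\eta}2\|\vs_t\|^2+\frac{\gamma\eta^2\sigma^2}{2b}$.

Let $\vy=\nabla\hL(\vz_t)-\nabla_t$, so that $\|\vy\|\le\|\vs_t\|$. The vector $\vs_t$ is determined before $\hB_t$ is drawn. By Claim 1, smoothness and $\gamma\eta\le1$,
\[
\bE_t\hL(\vz_{t+1})\le\hL(\vz_t)+\eta\Big[\tfrac12\|\nabla_t+\vs_t\|^2-(\nabla_t+\vy)^\top(\nabla_t+\vs_t)\Big]+\frac{\gamma\eta^2\sigma^2}{2b}.
\]
The bracket equals $-\frac12\|\nabla_t\|^2+\frac12\|\vs_t\|^2-\vy^\top(\nabla_t+\vs_t)$, which is at most
\[
-\tfrac12\|\nabla_t\|^2+\tfrac32\|\vs_t\|^2+\|\vs_t\|\|\nabla_t\|\le-\tfrac14\|\nabla_t\|^2+\tfrac52\|\vs_t\|^2 .
\]
This proves the claim. Take expectations, sum over $t$, use $\vz_0=\vtheta_0$ and $\vs_0=\mathbf 0$, and divide by $\eta T/4$. \qed

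\subsection{Proof of Theorem~\ref{thm:main}}

For (a), we may assume $\lambda<\infty$. Comparing the minimizer in \eqref{eq:rule} with $\rho=0$ gives $\|\vs_{t+1}\|^2\le(1-a)\|\vs_t\|^2+a\lambda$. By induction $\|\vs_t\|^2\le\lambda$ for all $t$, and Theorem~\ref{thm:any} applies.

For (b), we compare with a choice between the two positive radii.

\underline{\textbf{Claim 3}}: Let $r_t\le R$, and let $\vq$ be a unit vector determined before $\hB_t$ is drawn. Suppose that $\hM_\omega(\vtheta_t,\vq)\ge m$ if $\|\nabla_t\|\le G$. Then some choice $\pi_t\in\{\rho_t^-,\rho_t^+\}$, depending on $\hB_t$, satisfies
\[
\bE_t\,\vq^\top\vdelta_t(\pi_t)\le\tfrac14\|\nabla_t\|-\tfrac12mr_t .
\]

Put $X=\vq^\top\vh(\hB_t;\vtheta_t)$. Let $\pi_t=\rho_t^-$ if $X\ge0$ and $\pi_t=\rho_t^+$ otherwise, so that $\pi_tX=r_t(X-\omega|X|)$. If $\|\nabla_t\|\le G$, then \eqref{eq:taylor} and $r_t\le m/(4M)$ give
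\[
\bE_t\,\vq^\top\vdelta_t(\pi_t)\le-mr_t+2Mr_t^2\le-\tfrac12mr_t .
\]
Otherwise, \eqref{eq:taylor} and $m\le\Gamma$ give $\vq^\top\vdelta_t(\pi_t)+\frac12mr_t\le\frac52\Gamma R\le\frac14G\le\frac14\|\nabla_t\|$.

\underline{\textbf{Claim 4}}: With $p=\frac1T\sum_t\bP(\rho_t=0)$, we have $\hS_T+\lambda p\le\frac1{16}\hG_T+aD^2$. (If $\lambda=\infty$, then $p=0$ and the terms containing $\lambda$ are omitted.)

Take $\pi_t$ from Claim 3 with $\vq=\vs_t/\|\vs_t\|$, or with any fixed unit vector if $\vs_t=\mathbf 0$. Then
\[
2\,\bE_t\,\vs_t^\top\vdelta_t(\pi_t)\le\tfrac12\|\vs_t\|\|\nabla_t\|\le\|\vs_t\|^2+\tfrac1{16}\|\nabla_t\|^2 .
\]
The radius $\pi_t$ is an unpenalized candidate in \eqref{eq:rule}, and $\|\vdelta_t(\pi_t)\|\le D$. Therefore
\begin{align*}
\bE_t\big[\|\vs_{t+1}\|^2+a\lambda\ind\{\rho_t=0\}\big]
&\le(1-a)^2\|\vs_t\|^2+2a(1-a)\bE_t\,\vs_t^\top\vdelta_t(\pi_t)+a^2D^2\\
&\le(1-a)\|\vs_t\|^2+\tfrac a{16}\|\nabla_t\|^2+a^2D^2 .
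\end{align*}
All expectations are finite because $\|\vs_t\|\le D$. Since $\vs_0=\mathbf 0$, we have $\sum_t(\bE\|\vs_{t+1}\|^2-(1-a)\bE\|\vs_t\|^2)\ge aT\hS_T$. Summing and dividing by $aT$ proves the claim.

Substituting Theorem~\ref{thm:any} into Claim 4 gives
\[
\tfrac38\hS_T+\lambda p\le\tfrac1{16}\hE+aD^2 .
\]
This bounds $p$. It also gives $\hG_T\le\hE+10\hS_T\le\frac83\hE+\frac{80}3aD^2$, which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:batch}}

Set $\beta=\mu/\Gamma$, $\vw=\nabla^2\hL(\vtheta)\vq/\Gamma$ and $\vy=\sqrt b\,\nabla\hL(\vtheta)/\sigma$. Write
\[
S=\sqrt b\,\nabla\hL(\hB;\vtheta)/\sigma=\vy+b^{-1/2}(\xi_1+\dots+\xi_b).
\]
The vectors $\xi_j$ are independent, identically distributed and centered, with $\bE\|\xi_j\|^2\le1$, $\bE\|\xi_j\|^3\le\chi$ and $\bE(\vw^\top\xi_j)^2\ge\beta^2$. Also $\|\vw\|\le1$, so $\beta\le1$.

Let $f(\vx)=\vw^\top\vx/\|\vx\|$, with $f(\mathbf 0)=0$. Since $\|\nabla^2\ell_i(\vtheta)\vq\|\le\Gamma$ for all $i$,
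\[
\bE\big|\vq^\top\vh(\hB;\vtheta)-\Gamma f(S)\big|\le\bE\big\|(\nabla^2\hL(\hB;\vtheta)-\nabla^2\hL(\vtheta))\vq\big\|\le\Gamma/\sqrt b .
\]
To smooth $f$, put $\tau=\omega\beta^3/16$ and
\[
\tilde f(\vx)=\frac{\vw^\top\vx}{\sqrt{\|\vx\|^2+\tau^2}},\qquad
k(\vx)=\frac{\tau^2}{\|\vx\|^2+\tau^2},\qquad
F=\omega\tilde f^2-\tilde f-k .
\]
We have $|f|\ge\tilde f^2$ and $|f-\tilde f|\le1-\sqrt{1-k}\le k$, so $\omega|f|-f\ge F$. As $x\mapsto\omega|x|-x$ is $2$-Lipschitz,
\begin{equation}\label{eq:margin}
\hM_\omega(\vtheta,\vq)/\Gamma\ge\bE F(S)-2/\sqrt b .
\end{equation}
Let $Z$ be a centered Gaussian vector with the covariance of $\xi_1$.

\underline{\textbf{Claim 5}}: $\bE F(Z)\ge\frac3{16}\omega\beta^2$.

By symmetry, $\bE\tilde f(Z)=0$. By the Cauchy--Schwarz inequality,
\[
\bE\tilde f(Z)^2\ge\frac{(\bE|\vw^\top Z|)^2}{\bE\|Z\|^2+\tau^2}\ge\frac{\beta^2}{\pi}.
\]
The density of $\vw^\top Z$ is at most $1/(\sqrt{2\pi}\beta)$, and $\|Z\|\ge|\vw^\top Z|$. Hence $\bE k(Z)\le\pi\tau/(\sqrt{2\pi}\beta)\le\omega\beta^2/8$. The claim follows from $\frac1\pi-\frac18\ge\frac3{16}$.

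\underline{\textbf{Claim 6}}: $|\bE F(S)-\bE F(Z)|\le C\|\vy\|/\tau+C(\chi+3)/(\tau^3\sqrt b)$ for an absolute constant $C$.

The functions $\vw^\top\vx\,(1+\|\vx\|^2)^{-1/2}$ and $(1+\|\vx\|^2)^{-1}$, and their first three derivatives along any unit direction, are bounded by absolute constants. By rescaling, $F$ is $C/\tau$-Lipschitz and its third directional derivatives are at most $C/\tau^3$. Removing $\vy$ from $S$ thus changes the expectation by at most $C\|\vy\|/\tau$.

Following Lindeberg's method, replace the $\xi_j$ one at a time by independent copies of $Z$. Expand $F$ to second order around the sum of the other terms. The first two moments agree, so each replacement changes the expectation by at most $C\tau^{-3}b^{-3/2}(\chi+\bE\|Z\|^3)$. Since $\bE\|Z\|^3\le(\bE\|Z\|^4)^{3/4}\le3$, the claim follows.

Take $c_0=\omega\beta^2\tau/(16C)$, and take $b_0$ with $(2+C(\chi+3)\tau^{-3})/\sqrt{b_0}\le\omega\beta^2/16$. Then $\|\vy\|\le c_0$, and \eqref{eq:margin} with Claims 5 and 6 gives $\hM_\omega(\vtheta,\vq)\ge\Gamma\omega\beta^2/16$. \qed

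\subsection{Proof of Theorem~\ref{thm:width}}

There are finitely many mini-batches, and none has zero gradient at $\vtheta^{(j)}$. Hence $\hM_\omega(\vtheta,\vq)$ is jointly continuous for $\vtheta$ near $\vtheta^{(j)}$. By compactness and the condition at infinity, $\|\nabla\hL\|$ is bounded away from zero outside any neighborhood of the stationary points.

For (a), every unit $\vq$ satisfies
\[
\hM_\omega(\vtheta^{(j)},\vq)\ge(\omega-\omega_j)\,\bE_\hB|\vq^\top\vh(\hB;\vtheta^{(j)})|>0 .
\]
By compactness of the sphere, the margin is at least some $m\in(0,\Gamma]$ on a neighborhood of the stationary points. This neighborhood contains $\{\|\nabla\hL\|\le G\}$ for small $G$.

For (b), choose disjoint closed balls $U_j$ centered at the points $\vtheta^{(j)}$, vectors $\vq_j$, and a constant $c>0$ as follows. If $\omega_j\le\omega$, take $U_j\subset U$ and $\vq_j=\mathbf 0$. If $\omega_j>\omega$, let $\vq_j$ attain the maximum that defines $\omega_j$. Its margin at $\vtheta^{(j)}$ is negative, so for small $U_j$ and $c$ we have $\hM_\omega(\cdot,\vq_j)\le-3c$ on $U_j$.

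Let $V$ be a smooth, compactly supported function with $\nabla V=\vq_j$ on each $U_j$, and set $R_1=c/M$. The constants $C_1,\dots,C_4$ below depend only on the problem, $c$, the balls and $V$.

\underline{\textbf{Claim 7}}: $\bE_t\nabla V(\vtheta_t)^\top\hat\vg_t\ge c\,r_t\ind\{\vtheta_t\notin U\}-C_1\|\nabla_t\|$.

Suppose first that $\vtheta_t\in U_j$ with $\omega_j>\omega$, and put $X=\vq_j^\top\vh(\hB_t;\vtheta_t)$. Every $\rho_t\in[\rho_t^-,\rho_t^+]$ satisfies $\rho_tX\ge r_t(X-\omega|X|)$. By \eqref{eq:taylor},
\[
\bE_t\,\vq_j^\top\hat\vg_t\ge-\|\nabla_t\|+3cr_t-2Mr_t^2\ge cr_t-\|\nabla_t\| .
\]
If $\vtheta_t\in U_j$ with $\omega_j\le\omega$, both $\nabla V(\vtheta_t)$ and the indicator vanish. Outside the balls, the left side is at least $-\sup\|\nabla V\|\,(\|\nabla_t\|+2\Gamma R_1)$, and $\|\nabla_t\|$ is bounded away from zero. So the claim holds for large enough $C_1$.

Since $V$ has bounded first and second derivatives,
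\begin{align*}
V(\vtheta_{t+1})-V(\vtheta_t)+\eta\nabla V(\vtheta_t)^\top\hat\vg_t
&\le C_2\min\{\eta\|\hat\vg_t\|,\eta^2\|\hat\vg_t\|^2\}\\
&\le C_2\big(2\eta\|\nabla_t\|+4\eta^2\|\hat\vg_t-\nabla_t\|^2\big).
\end{align*}
The last step uses $\|\hat\vg_t\|\le2\max\{\|\nabla_t\|,\|\hat\vg_t-\nabla_t\|\}$. Moreover, $\bE_t\|\hat\vg_t-\nabla_t\|^2\le2\sigma^2+8\Gamma^2R_1^2$. Together with Claim 7, this yields
\[
\bE_tV(\vtheta_{t+1})\le V(\vtheta_t)-\eta c\,r_t\ind\{\vtheta_t\notin U\}+C_3\eta\|\nabla_t\|+C_4\eta^2 .
\]
Take expectations, sum over $t$, use that $V$ is bounded, and divide by $c\eta T$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}

\textbf{Part (a).}
Let $\ve_t=\vv_t-\nabla_t$ and $K^2=\sigma^2/b+D^2$. Then $\bE_t\|\hat\vg_t\|^2\le2(\|\nabla_t\|^2+K^2)$.

\underline{\textbf{Claim 8}}: $\bE_t\nabla_t^\top\hat\vg_t\ge\frac34\|\nabla_t\|^2+\frac12mr\|\nabla_t\|-D\|\ve_t\|$.

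We may assume $\nabla_t\ne\mathbf 0$. Take $\pi_t$ from Claim 3 with $\vq=-\nabla_t/\|\nabla_t\|$, so that
\[
\bE_t\nabla_t^\top\vdelta_t(\pi_t)\ge\tfrac12mr\|\nabla_t\|-\tfrac14\|\nabla_t\|^2 .
\]
The vector $\vx=\vdelta_t(\rho_t)-\vdelta_t(\pi_t)$ has norm at most $2\omega\Gamma r_t\le D$, and $\vv_t^\top\vx\ge0$ by \eqref{eq:val}. Hence $\nabla_t^\top\vx\ge-D\|\ve_t\|$. Adding $\bE_t\nabla_t^\top\vg_t=\|\nabla_t\|^2$ proves the claim.

\underline{\textbf{Claim 9}}: $\frac1T\sum_t\bE\|\ve_t\|^2\le a(4K^2+\hG_T)$.

This is the usual STORM estimate~\cite{storm}. With $\vn(\vtheta)=\nabla\hL(\hB_t^{vl};\vtheta)-\nabla\hL(\vtheta)$, \eqref{eq:storm} reads
\[
\ve_{t+1}=(1-a)\ve_t+a\,\vn(\vtheta_{t+1})+(1-a)\big(\vn(\vtheta_{t+1})-\vn(\vtheta_t)\big).
\]
Given everything computed before $\hB_t^{vl}$ is drawn, the last two terms are centered. Their second moments are at most $a^2\sigma^2/b$ and $\Gamma^2\eta^2\|\hat\vg_t\|^2$. Since $\Gamma\eta=a/4$,
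\[
\bE\|\ve_{t+1}\|^2\le(1-a)\bE\|\ve_t\|^2+a^2\big(3K^2+\bE\|\nabla_t\|^2\big).
\]
Summing and using $\bE\|\ve_0\|^2\le K^2T^{-1/3}=a^2TK^2$ proves the claim.

The loss $\hL$ is $\Gamma$-smooth, so
\[
\bE_t\hL(\vtheta_{t+1})\le\hL(\vtheta_t)-\eta\,\bE_t\nabla_t^\top\hat\vg_t+\tfrac14\eta a(\|\nabla_t\|^2+K^2).
\]
Sum over $t$ and apply Claims 8 and 9 with Jensen's inequality:
\begin{align*}
\tfrac12\hG_T+\tfrac12mr\hA_T
&\le\frac{\Delta}{\eta T}+\tfrac14aK^2+D\sqrt{a(4K^2+\hG_T)}\\
&\le4\Gamma\Delta T^{-1/3}+\tfrac14aK^2+2DK\sqrt a+\tfrac12aD^2+\tfrac12\hG_T .
\end{align*}
The corrections are bounded, so $\hG_T$ is finite and cancels. Since $D\le K$ and $a\le\sqrt a=T^{-1/3}$, we get $\frac12mr\hA_T\le(4\Gamma\Delta+3K^2)T^{-1/3}$.

\medskip\noindent\textbf{Part (b).}
Let $\theta_0=0$. Given $\hL$ with $|\hL''|\le1$ and $|\hL'''|\le1$, define eight sample losses by
\[
\ell_{\xi,k}(\theta)=\hL(\theta)+\xi\big(2\theta+\sin(\theta+k\pi/2)\big),\qquad\xi=\pm1,\quad k=0,1,2,3 .
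\]
They average to $\hL$ and have the stated $\gamma,\Gamma,M,\sigma$. If $|\hL'(\theta)|\le\frac12$, then $u=\xi$ and $h=\xi\hL''(\theta)-\sin(\theta+k\pi/2)$. Thus $\bE h=0$ and $\bE|h|\ge(|\sin\theta|+|\cos\theta|)/2\ge\frac12$, so the problem is $(\omega,\frac12,\frac\omega2)$-balanced. The update has the form
\[
\theta_{t+1}=\theta_t-\eta\big(\hL'(\theta_t)+n_t+\delta_t\big),
\]
where $n_t$ is conditionally symmetric, $1\le|n_t|\le3$, and $|\delta_t|\le2\kappa T^{-1/4}$.

\emph{Case $\eta\le T^{-1/2}$.} Take $\hL(\theta)=\sin(\nu\theta)$ with $\nu=T^{-1/4}/(8+4\kappa)$. The $n_t$ are martingale differences, so for $t\le T$,
\[
\bE|\theta_t|\le\eta T(\nu+2\kappa T^{-1/4})+3\eta\sqrt T\le(4+2\kappa)T^{1/4}=\frac1{2\nu}.
\]
Since $\cos x\ge1-|x|$, we get $\bE|\hL'(\theta_t)|\ge\nu/2$, which exceeds the stated bound.

\emph{Case $\eta>T^{-1/2}$.} Take $\hL(\theta)=\theta^2/2$. Put $c=1/(20+20\kappa)$, $\tau=1/(cT^{1/4})\le1$ and $x_t=\tau\theta_t/\eta$. Then $x_{t+1}=x_t-\tau n_t-\tau(\theta_t+\delta_t)$. By symmetry,
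\[
\bE_t\cos(x_t-\tau n_t)=(1-\alpha_t)\cos x_t,\qquad\alpha_t=1-\bE_t\cos(\tau n_t).
\]
For $|y|\le3$ we have $y^2/5\le1-\cos y\le y^2/2$, so $\tau^2/5\le\alpha_t\le9\tau^2/2$. Cosine is $1$-Lipschitz and $\cos x\ge1-|x|$, so
\[
\bE_t\cos x_{t+1}\le\cos x_t-\tfrac15\tau^2+\tfrac92\tau^2|x_t|+\tau\big(|\theta_t|+2\kappa T^{-1/4}\big).
\]
Take expectations, average over $t$, and divide by $\tau^2$:
\[
\frac15\le\frac{2}{\tau^2T}+2\kappa c+\Big(\frac{9\tau}{2\eta}+\frac1\tau\Big)\hA_T\le\frac1{10}+\frac{5T^{1/4}}{c}\,\hA_T .
\]
Hence $\hA_T\ge cT^{-1/4}/50$, which is the stated bound. \qed

\end{document}
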